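# Condensation and the limits of minimal supersymmetry breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal supersymmetry breaking reduces the count of stationary points in a mean-field landscape to a saddle point problem in five order parameters. We prove that this reduction can fail for the spherical perceptron with Gaussian patterns. We consider *admissible* saddle points: real ones that satisfy the stability inequality obeyed by the resolvent of the Hessian. First, for every $R$ we construct a smooth convex activation and a small load for which the unbiased action has exactly one admissible saddle point. It is supersymmetric and gives zero complexity, yet with probability exponentially close to one a landscape with $M$ patterns has at least $R^M$ local maxima. Second, we determine the annealed complexity at positive energy of the rectified quadratic perceptron, for every load and negative margin, and find exactly when an admissible saddle point gives it. The failure is a condensation transition, beyond which the complexity is attained by points where one pattern carries a finite fraction of the energy. We solve the condensed phase explicitly. In examples it has positive complexity and is not reached by analytic continuation. One additional order parameter repairs the calculation for this model.

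## 1 Introduction

A standard measure of the roughness of a random landscape is its complexity, the exponential growth rate of its number $\mathcal N$ of stationary points. A basic non-Gaussian example is the spherical perceptron,

$$
H(\boldsymbol x)=\sum_{i=1}^M\sigma(y_i),\qquad y_i=\boldsymbol\xi^i\cdot\boldsymbol x,\qquad \|\boldsymbol x\|^2=N,
$$

with activation $\sigma$ and $M=\lfloor\alpha N\rfloor$ independent centered Gaussian patterns $\boldsymbol\xi^i$ of covariance $I/N$. The Kac–Rice formula expresses the annealed complexity $\Sigma=\lim N^{-1}\log\overline{\mathcal N}$ through the absolute value of the determinant of the Hessian.

There are several ways to evaluate the result. Maillard, Ben Arous and Biroli [2] write $\Sigma$ as a supremum over the distribution of the $y_i$, for smooth activations, $\alpha>1$, and under a technical hypothesis. Maillard, Bonnaire and Biroli [3] reduce such formulas to finitely many scalars at the level of rigor of theoretical physics. For local minima of regularized empirical risks, Montanari and Saeed [4] prove a finite-dimensional minimax upper bound.

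The most compact approach is that of Kent-Dobias [1]. There the absolute value arises from spontaneous breaking of a supersymmetry, and $\Sigma$ is read off from a saddle point of an explicit action in five order parameters. That paper also reports a difficulty. For the rectified quadratic activation, some conditionings drive the order parameters to a point where the action diverges. Ref. [1] considers this unlikely to reflect a property of the perceptron itself, and raises analytic continuation as a possible remedy.

Here we establish limits on this saddle point method. Theorem 1 gives a smooth activation and a small load for which the only admissible saddle point of the unbiased action predicts zero complexity, while typical samples have exponentially many local optima. Theorems 2 and 3 treat the annealed count in the example of Ref. [1], and show that the divergence marks a phase transition in the stationary points being counted.

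The mechanism of this transition is known in another setting. Positive variables with prescribed sum and sum of squares localize when the latter is too large. This was identified by Rumpf [5], proved by Chatterjee [6], and developed as *constraint-driven condensation* by Szavits-Nossan, Evans and Majumdar [7]. A different localized obstruction to complexity formulas, caused by non-Gaussian couplings in $p$-spin models, was found by Kim [8]. Single neurons with exponentially many local minima on specially chosen data go back to Ref. [9].

Section 2 recalls the action and defines its admissible saddle points. Section 3 treats the two models, and Section 4 discusses the scope of the results. Appendix A contains the Kac–Rice calculation.

## 2 The minimal action and its saddle points

### 2.1 The extremal conditions

On the sphere, two of the five order parameters of Ref. [1] are fixed by $Q_1=1$ and $Q_\Pi=Q_\Phi$. We abbreviate the others as $Q=Q_\Phi$, $P=Q_\Psi$ and $\Theta=Q_\Theta$, and put $q=Q+iP$. From now on $\varphi$ and $\Phi$ denote the standard Gaussian density and distribution function. The perceptron action of Ref. [1] is

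$$
\mathcal S=\frac12\log\frac{Q^2-\Theta}{|q|^2}+\alpha\log Z,\qquad
Z=\int dy\,|1-q\sigma''|\,\varphi(y-Q\sigma')\,e^{\frac12\Theta\sigma'^2-\beta\sigma-\omega y\sigma'} .
\tag{1}
$$

The biases $\beta$ and $\omega$ are conjugate to the energy density $E=H/N$ and the radial reaction $\mu=N^{-1}\sum_iy_i\sigma'(y_i)$. A bias is zero when its conjugate is left free. Supersymmetry means $P=\Theta=0$.

Let $\nu$ be the probability measure given by the normalized integrand of $Z$, and write $\langle\cdot\rangle$ for its average. Define

$$
A=\frac1{Q^2-\Theta},\qquad w(y)=\frac{q\sigma''(y)}{1-q\sigma''(y)} .
$$

Since $\varphi(y-Q\sigma')e^{\Theta\sigma'^2/2}=\varphi(y)e^{Qy\sigma'-\sigma'^2/2A}$, differentiating in $(A,Q,P)$ gives the extremal conditions

$$
A=\alpha\langle\sigma'^2\rangle,\qquad \mu=\alpha\langle y\sigma'\rangle,\qquad E=\alpha\langle\sigma\rangle,
\tag{2}
$$

$$
q\mu=1+\alpha\langle w\rangle .
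\tag{3}
$$

The last two equations in (2) define $\mu$ and $E$ when these are free. A *saddle point* is a real solution of (2) and (3) with $A>0$, $q\neq0$, $q\sigma''\neq1$ almost everywhere, and convergent integrals. Its *value*, the complexity it predicts, is $\mathcal S+\beta E+\omega\mu$.

### 2.2 Admissibility

In Ref. [1], $q$ represents the resolvent of the Hessian at zero eigenvalue, and (3) is the Marchenko–Pastur equation [10] for it. The imaginary part of (3) divided by $q$ reads

$$
\operatorname{Im}\mu=\frac P{|q|^2}\big(\alpha\langle|w|^2\rangle-1\big).
$$

A resolvent evaluated at $\operatorname{Im}\mu>0$ has $P<0$. By Fatou's lemma its boundary values on the real axis therefore satisfy

$$
\alpha\langle|w|^2\rangle\le1 .
\tag{4}
$$

We call a saddle point *admissible* if (4) holds. When $P\neq0$, it holds automatically and with equality. When $P=0$, it selects the stable side of the marginal condition $\partial_P^2\mathcal S=0$ of Ref. [1]. The same stability condition appears in Ref. [4]. By the Cauchy–Schwarz inequality, admissible saddle points obey

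$$
|q\mu-1|\le\sqrt\alpha .
\tag{5}
$$

### 2.3 Activations with a quadratic tail

Both of our models have $\sigma'(y)=y-k$ for large $y$, with $k>0$. In the variable $v=\sigma'(y)$, the density of $\nu$ on this tail is proportional to $e^{-av-Dv^2/2}$, where

$$
a=k(1-Q+\omega),\qquad D=(1-Q)^2-\Theta+\beta+2\omega=1-2Q+\frac1A+\beta+2\omega .
\tag{6}
$$

Convergence requires $D\ge0$, which is the boundary encountered in Ref. [1]. If $a>0$, the action and its derivatives remain finite at $D=0$. Nothing then prevents an extremum from lying on the boundary without solving (2).

## 3 Application to models

### 3.1 A staircase activation

**Theorem 1.** *For every integer $R\ge2$ there are a load $\alpha\in(0,1)$ and a convex $C^\infty$ activation $\sigma$ with bounded second derivative, both independent of $N$, with the following properties.*

*(a) The action (1) with $\beta=\omega=0$ has exactly one admissible saddle point. It is supersymmetric and its value is zero.*

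*(b) For all large $N$, with probability at least $1-2e^{-\alpha N/32}$, the function $H$ has at least $R^M$ local maxima.*

The action is invariant under $(\sigma,q)\mapsto(-\sigma,-q)$, so $-\sigma$ gives the same conclusion for local minima.

#### 3.1.1 The construction

Let $n$ be a large integer, and set $\alpha=n^{-5}$ and $J=50+40n+n^2$. Define offsets $g_{50},\dots,g_J$ starting from $g_{50}=-20$. Their first $19n$ increments equal $1/n$, the next $n^2$ equal $0$, and the last $21n$ equal $1/n$. Thus the offsets pause for a long time at $-1$ and end at $g_J=20$. Put $r_j=j+\frac12+g_j$.

Fix a smooth nondecreasing function $\chi$ that vanishes on $(-\infty,-\frac14]$ and satisfies $\chi(t)+\chi(-t)=1$. The activation is given by $\sigma(0)=0$ and

$$
\sigma'(y)=50+\sum_{j=50}^{J-1}\chi(y-r_j)+\int_{-\infty}^y\chi(t-r_J)\,dt .
$$

For $50<j\le J$ we have $\sigma'=j$ on the *tread* $[r_{j-1}+\frac14,r_j-\frac14]$. The tread for $j=50$ is $(-\infty,r_{50}-\frac14]$. On the *tail* $y\ge Y:=r_J+\frac14$ we have $\sigma'=y-k$ with $k=41/2$. Note that $Y=O(n^2)$ and $\alpha Y^2=O(1/n)$.

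Write $g(y)=y-\sigma'(y)$. On the $j$th tread, $j>50$, it lies in $[g_{j-1}-\frac14,g_j+\frac14]$. On $[r_j-\frac14,r_j+\frac14]$ it lies within $\frac34$ of $g_j$. Consequently:

- $g=y-50$ for $y\le30$, and $|g|\le21$ for $y\ge30$.
- $-\frac74\le g\le-\frac14$ on an interval of length $n^2$, half of which consists of treads. We call this interval the *plateau*.
- The rest of $[30,Y]$ has length $O(n)$.

In Section 3.1, the positive constants $C$ and $\gamma$ and those implicit in $O(\cdot)$ do not depend on $n$. They may change from line to line. We write $v=\sigma'(y)$. By (5), an admissible saddle point has $Q\mu>0$, and we treat the two signs in turn.

#### 3.1.2 The supersymmetric saddle point

Suppose $Q<0$. Since $\sigma''\ge0$ we have $|w|<1$, so (4) is strict and $P=0$. The map $y\mapsto u=y-Qv$ is an increasing bijection of $\mathbb R$. In this variable $\nu$ has density proportional to $\varphi(u)e^{\Theta v^2/2}$, and $w=Q\,dv/du$.

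Using $Q^2A-1=\Theta A$, equation (3) becomes

$$
Q\langle uv\rangle+\Theta\langle v^2\rangle=\langle w\rangle .
$$

Integration by parts gives $Q\langle uv\rangle=\langle w(1+\Theta v^2)\rangle$. Hence $\Theta\langle v^2(1+w)\rangle=0$. As $1+w>0$, it follows that $\Theta=0$, $Z=1$ and $\mathcal S=0$.

The remaining equation is $\alpha\langle(Qv)^2\rangle=1$, with $u$ standard Gaussian. At fixed $u$, the quantity $|Q|v=u-y$ increases continuously and strictly from $0$ to $\infty$ with $|Q|$. There is therefore exactly one solution, and it is admissible.

#### 3.1.3 Absence of other admissible saddle points

Suppose there is an admissible saddle point with $Q,\mu>0$. Define

$$
\eta=1-Q,\qquad c=\alpha\,\nu(y\ge Y),\qquad \ell^2=\langle v^2\mid y\ge Y\rangle .
$$

We derive a contradiction for large $n$ in three steps.

**The order parameters are close to one.** We have $\mu-A=\alpha\langle gv\rangle$. Since $g\le21$ and $v\ge50$, this gives $\mu\le1.42A$.

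On $y\le30$, the measure $\nu$ is a truncated unit Gaussian with center $50Q>0$. The conditional mean of $|g|$ there is therefore at most $C$. It follows that

$$
|\mu-A|\le C\alpha\langle v\rangle\le C\sqrt{\alpha A}.
$$

The condition $D\ge0$ and (5) imply

$$
2(1-\sqrt\alpha)\le2Q\mu\le(1+A)\,\mu/A .
$$

The bound $\mu\le1.42A$ first yields $A\ge\frac13$. Then $\mu/A=1+O(\sqrt\alpha)$, and so

$$
A\ge1-C\sqrt\alpha,\qquad qA=1+O(\sqrt\alpha).
\tag{7}
$$

The region $y<Y$ contributes at most $\alpha Y^2$ to $A$. Thus $\frac12\le c\ell^2\le A$, and in particular $\ell\ge(2\alpha)^{-1/2}\ge2Y$.

If $\eta>0$, the excess of $v$ over its value at $Y$ is, on the tail, stochastically dominated by an exponential variable of rate $k\eta$. Then $\ell\le Y+\sqrt2/(k\eta)$. Whatever the sign of $\eta$, we obtain

$$
\eta\le C/\ell\le C\sqrt c\le C\sqrt\alpha .
\tag{8}
$$

Together with (7), this shows that $A$ and $q$ are both $1+O(\sqrt\alpha)$.

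If $D>0$, the law of $v$ on the tail is a Gaussian of mean $-k\eta/D$ and variance $1/D$, conditioned to exceed $Y-k$. Hence $\ell\le Y+k|\eta|/D+D^{-1/2}$, which forces $D=O(\alpha)$. In all cases,

$$
q=1+O(\sqrt\alpha),\qquad \Theta=\eta^2-D=O(\alpha),\qquad A=1+2\eta+O(\alpha).
\tag{9}
$$

**The plateau lowers the radial reaction.** For $y<Y$, (9) gives $\eta v=O(n^{-1/2})$ and $\Theta v^2=O(1/n)$. The integrand of $Z$ is therefore at most $C$ on $[30,Y]$, and at least $\gamma$ on the treads of the plateau. The half-line $y\le30$ contributes $O(1)$ to $Z$. So the part of $Z$ coming from $y<Y$ lies between $\gamma n^2$ and $Cn^2$.

Now integrate $gv$ against the same integrand. The plateau contributes at most $-\gamma n^4$. The rest of $[30,Y]$ contributes $O(n^3)$, and the contribution of $y\le30$ is negative. Also, $|w|\,|1-q\sigma''|=|q|\sigma''$ is bounded and vanishes for $y\le30$. These facts give

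$$
-\alpha\langle gv\,1_{y<Y}\rangle\ge\gamma\alpha n^2\,\nu(y<Y),\qquad \alpha\langle|w|\,1_{y<Y}\rangle\le C\alpha .
\tag{10}
$$

Equation (3) now reads $\mu=1/q+c/(1-q)+O(\alpha)$, where $\operatorname{Re}(1/q)=1+\eta+O(\alpha)$. Comparing with $\mu=A+\alpha\langle gv\rangle$ and using (9), we find

$$
-\alpha\langle gv\,1_{y<Y}\rangle=\eta+k\alpha\langle v\,1_{y\ge Y}\rangle-\operatorname{Re}\frac c{1-q}+O(\alpha).
$$

The second term on the right is at most $k\sqrt{cA}$. Admissibility gives $c|q|^2\le|1-q|^2$, so the third is $O(\sqrt c)$. With $\varepsilon=\sqrt c+\alpha$, the right side is thus $\eta+O(\varepsilon)$. Combining this with (8) and (10),

$$
|\eta|\le C\varepsilon,\qquad \alpha n^2\,\nu(y<Y)\le C\varepsilon .
\tag{11}
$$

**The tail is too light to compensate.** If $P\neq0$, then $|w|\le|q|/|P|$ everywhere and (4) is an equality. By (10), $1\le C(c/P^2+\alpha/|P|)$, so $|P|\le C\varepsilon$. In all cases $|1-q|\le C\varepsilon$.

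We claim that $c\le C\alpha/n^2$. This is clear if $c\le\alpha^2$. Otherwise $\varepsilon\le2\sqrt c\le C/\ell$. By Markov's inequality, three quarters of the mass of the tail has $v\le2\ell$. The contribution of the tail to $Z$ is then

$$
|1-q|\,\varphi(k)\int_{Y-k}^\infty e^{-k\eta v-Dv^2/2}\,dv\le\tfrac43\,|1-q|\,2\ell\,e^{2k|\eta|\ell}\le C .
$$

Since $Z\ge\gamma n^2$, the claim follows.

The claim gives $\nu(y<Y)\ge\frac12$ and $\varepsilon\le Cn^{-7/2}$. The second inequality in (11) becomes $n^{-3}\le Cn^{-7/2}$, which is false for large $n$. This proves Theorem 1(a).

#### 3.1.4 Exponentially many local maxima

Let $\Xi$ be the $M\times N$ matrix of patterns and $G=\Xi\Xi^T$. With probability at least $1-2e^{-Nt^2/2}$, all singular values of $\Xi$ lie within $\sqrt\alpha+t$ of $1$ [11, Theorem II.13]. Taking $t=\sqrt\alpha/4$ gives

$$
\|G-I\|\le3\sqrt\alpha
$$

with the probability stated in the theorem. The rest of the proof is deterministic and uses only this bound. We write $o(1)$ for quantities that are arbitrarily small when $n$ is large, depending on $R$, and $N$ is large, depending on $n$.

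**A dual landscape.** We pass to the Toland dual [12] of $H$ and restrict it to the heights of the treads and the tail. Let $\sigma^*(v)=\sup_y[vy-\sigma(y)]$. The symmetry of $\chi$ gives

$$
\sigma^*(j+1)-\sigma^*(j)=r_j,\qquad 50\le j<J .
\tag{12}
$$

For $y<0$ we have $\sigma=50y$. For $y\ge0$ we have $\sigma=\frac12y^2-\int_0^yg$, where $|g|\le50$ on $[0,Y]$ and $g=k>0$ beyond. It follows that for all $y$ and all $v\ge50$,

$$
2\sigma(y)-CY\le y\sigma'(y)\le y^2+CY,\qquad \tfrac12v^2-CY\le\sigma^*(v)\le\tfrac12(v+21)^2 .
\tag{13}
$$

Let $\mathcal V=\{50,\dots,J-1\}\cup[J,\infty)$. For $\boldsymbol v\in\mathcal V^M$ define

$$
\Gamma(\boldsymbol v)=\sqrt N\,\|\Xi^T\boldsymbol v\|-\sum_i\sigma^*(v_i),\qquad
\mu=\frac{\|\Xi^T\boldsymbol v\|}{\sqrt N},\qquad \boldsymbol x=\frac{\Xi^T\boldsymbol v}\mu,\qquad \boldsymbol y=\Xi\boldsymbol x=\frac{G\boldsymbol v}\mu .
$$

By (13), and because $\alpha Y=o(\sqrt\alpha)$,

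$$
\frac{\Gamma(\boldsymbol v)}N\le\mu-\frac{\mu^2}{2(1+3\sqrt\alpha)}+o(\sqrt\alpha).
$$

So $\Gamma$ tends to $-\infty$ at infinity and has a maximum $\Gamma_*$. The trial point $(\sqrt N,50,\dots,50)$ shows that $2\Gamma_*\ge(1-3.1\sqrt\alpha)N$. Hence $\mu=1+o(1)$ whenever $\Gamma(\boldsymbol v)\ge\Gamma_*-M$.

For a unit vector $\boldsymbol e$ we have $\|\boldsymbol a\|-\boldsymbol a\cdot\boldsymbol e\ge\|\boldsymbol a_\perp\|^2/(2\|\boldsymbol a\|)$, where $\boldsymbol a_\perp$ is the part of $\boldsymbol a$ orthogonal to $\boldsymbol e$. Taking $\boldsymbol e=\boldsymbol x/\sqrt N$ shows that for any increment $\boldsymbol d$,

$$
\sqrt N\big(\|\Xi^T(\boldsymbol v+\boldsymbol d)\|-\|\Xi^T\boldsymbol v\|\big)\ge\boldsymbol d\cdot\boldsymbol y+\frac{\|\Xi^T\boldsymbol d\|^2-(\boldsymbol d\cdot\boldsymbol y)^2/N}{2\big(\mu+\|\Xi^T\boldsymbol d\|/\sqrt N\big)} .
\tag{14}
$$

The last term is nonnegative.

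**Near-maximizers produce local maxima.** Call $\min(v_i,J)$ the *label* of coordinate $i$. Let $\Delta(\boldsymbol v,\boldsymbol v')$ count the coordinates whose labels differ. Given $\boldsymbol v^0$ with $\Gamma(\boldsymbol v^0)\ge\Gamma_*-M$, choose $\boldsymbol v$ to maximize

$$
\Gamma(\boldsymbol v)-\tfrac18\Delta(\boldsymbol v,\boldsymbol v^0),
$$

in the manner of Ekeland's principle [13]. Then $\Gamma(\boldsymbol v)\ge\Gamma(\boldsymbol v^0)$, so $\mu=1+o(1)$, and

$$
\Delta(\boldsymbol v,\boldsymbol v^0)\le8\big(\Gamma_*-\Gamma(\boldsymbol v^0)\big).
\tag{15}
$$

We show that $\boldsymbol v=\sigma'(\boldsymbol y)$ and that $\boldsymbol x$ is a local maximum of $H$.

Suppose $v_i=j<J$ and $y_i\ge r_j-\frac14$, and raise $v_i$ by one. If $y_i\ge r_j+1$, then (12) and (14) show that $\Gamma$ gains at least $1$. Otherwise $y_i^2/N=o(1)$, and it gains at least $-\frac14+\frac12-o(1)$. Either gain exceeds the penalty $\frac18$, which is impossible. Lowering $v_i$ by one likewise excludes $y_i\le r_{j-1}+\frac14$ when $v_i=j$ with $50<j\le J$. Thus $v_i=j<J$ implies that $y_i$ is in the interior of the $j$th tread.

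If $v_i\ge J$, first-order optimality on $[J,\infty)$ gives $v_i=\max(J,\sigma'(y_i))$. With the preceding exclusion for $j=J$, this implies $y_i>r_{J-1}+\frac14$ and $v_i=\sigma'(y_i)$.

So $\boldsymbol v=\sigma'(\boldsymbol y)$, and consequently $\Gamma(\boldsymbol v)=H(\boldsymbol x)$. For $\boldsymbol x'$ on the sphere near $\boldsymbol x$, the vector $\boldsymbol v'=\sigma'(\Xi\boldsymbol x')$ lies in $\mathcal V^M$ and has the same labels as $\boldsymbol v$. Therefore

$$
H(\boldsymbol x')=\boldsymbol v'\cdot\Xi\boldsymbol x'-\sum_i\sigma^*(v'_i)\le\Gamma(\boldsymbol v')\le\Gamma(\boldsymbol v)=H(\boldsymbol x).
$$

Distinct vectors $\boldsymbol v$ obtained in this way give distinct maxima, since $\boldsymbol v=\sigma'(\Xi\boldsymbol x)$.

**Most patterns lie on the staircase.** Let $\boldsymbol v^*$ maximize $\Gamma$. The previous paragraph applies with $\boldsymbol v=\boldsymbol v^0=\boldsymbol v^*$. At this point $\mu N=\sum_iy_i\sigma'(y_i)$, so (13) gives

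$$
2\Gamma_*-CYM\le\mu N\le(1+3\sqrt\alpha)N+CYM .
$$

Thus $|\mu-1|\le4\sqrt\alpha$. Both $\boldsymbol v^*$ and $\boldsymbol y$ have norm at most $(1+o(1))\sqrt N$, and

$$
g(\boldsymbol y)=\boldsymbol y-\boldsymbol v^*=(G-I)\boldsymbol v^*+(1-\mu)\boldsymbol y .
$$

It follows that $\|g(\boldsymbol y)\|\le8\sqrt M$. The set $\mathcal I=\{i:|g(y_i)|<19\}$ therefore has at least $\frac45M$ elements. For $i\in\mathcal I$, the bounds on $g$ in Section 3.1.1 show that $v_i^*$ is an integer in $[50+n/2,J-n/2]$.

**There are many near-maximizers.** Let $\boldsymbol d$ be any integer vector supported on $\mathcal I$ with $|d_i|\le R^2$. Then $\boldsymbol v^*\pm\boldsymbol d\in\mathcal V^M$. By (12),

$$
\sigma^*(v_i^*+d_i)+\sigma^*(v_i^*-d_i)-2\sigma^*(v_i^*)\le(1+1/n)\,d_i^2 .
$$

Also $(\boldsymbol d\cdot\boldsymbol y)^2/N\le\alpha Y^2\|\boldsymbol d\|^2=o(1)\|\boldsymbol d\|^2$, and $\|\Xi^T\boldsymbol d\|/\sqrt N=o(1)$. Adding (14) for $\boldsymbol d$ and $-\boldsymbol d$ yields

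$$
\Gamma(\boldsymbol v^*+\boldsymbol d)+\Gamma(\boldsymbol v^*-\boldsymbol d)-2\Gamma_*\ge-o(1)\|\boldsymbol d\|^2 .
$$

Neither of the first two terms exceeds $\Gamma_*$. Hence $\Gamma(\boldsymbol v^*+\boldsymbol d)\ge\Gamma_*-\delta M$, with $\delta=o(1)$ uniformly in $\boldsymbol d$.

Each of the $(2R^2+1)^{|\mathcal I|}$ starting points $\boldsymbol v^0=\boldsymbol v^*+\boldsymbol d$ thus produces a local maximum. By (15), any one maximum is produced by at most $2^{|\mathcal I|}(2R^2+1)^{8\delta M}$ starting points. The number of distinct local maxima is at least

$$
R^{8M/5}(2R^2+1)^{-8\delta M}\ge R^M
$$

for large $n$. This completes the proof of Theorem 1. ∎

### 3.2 The rectified quadratic activation

We now turn to the model of Ref. [1], $\sigma(y)=\frac12(\kappa-y)_+^2$ with margin $\kappa<0$. Reflecting the patterns, we write it as

$$
\sigma(y)=\tfrac12(y-k)_+^2,\qquad k=-\kappa>0 .
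$$

Fix $E>0$ and put $A=2E$. We describe a configuration by the number $Nc$ of violated patterns and the sum $Nm$ of the violations $h_i=(y_i-k)_+$. Then

$$
\sum_ih_i^2=NA,\qquad \mu=A+km,\qquad b:=\frac{cA}{m^2},
$$

where $b$ is the ratio of the mean square of the nonzero violations to their squared mean.

Let $L(c,\mu)=\int\log|\lambda-\mu|\,d\rho_c(\lambda)$, where $\rho_c$ is the Marchenko–Pastur law with mean and variance $c$. Define

$$
z(a,D)=\int_0^\infty e^{-ah-Dh^2/2}\,dh,\qquad V(c,m)=\inf_{a,D}\big[am+\tfrac12DA+c\log z(a,D)\big],
\tag{16}
$$

with the infimum taken where $z$ is finite, and

$$
F(c,m)=\frac{1-A-\log A}2-km+L(c,A+km)+c\log\frac{\alpha\varphi(k)}c+(\alpha-c)\log\frac{\alpha\Phi(k)}{\alpha-c}+V(c,m).
\tag{17}
$$

Let $F_0$ be the same expression with $V$ replaced by $V_0=c+c\log(m/c)$.

We treat two counts together. If only $E$ is fixed, maxima are taken over $0\le c\le\alpha$ and $m\ge0$. If $\mu$ is also fixed, we assume that $m=(\mu-A)/k$ lies in $(0,\sqrt{\alpha A})$ and maximize over $c$ alone. Fixed quantities are restricted to windows whose width tends to zero after $N\to\infty$. Upper and lower limits in $N$ give the same $\Sigma$.

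**Theorem 2.** *Let $\alpha,k,E>0$. For either count, the annealed complexity is $\Sigma=\max F$. The function $F_0$ has a unique maximizer. Denote its maximum by $\Sigma_0$ and the ratio $b$ at the maximizer by $b_*$.*

*(a) If $b_*\le2$, then $\Sigma$ is the value of an admissible saddle point of (1). If $b_*<2$, then $\Sigma<\Sigma_0$.*

*(b) If $b_*>2$, then $\Sigma=\Sigma_0$, and every admissible saddle point has value strictly below $\Sigma$.*

*(c) If $b_*>2$, the stationary points at which one pattern carries the fraction $1-2/b_*$ of the energy have annealed complexity $\Sigma$. For any $B,\delta>0$, those at which the patterns with $h_i\le B$ carry a fraction above $2/b_*+\delta$ have strictly smaller annealed complexity.*

*(d) In every case, $\Sigma$ is the largest value of $\mathcal S+\beta E+\omega\mu$ among solutions of (3), (4) and the following replacement for (2), which has one new parameter $s\ge0$:*

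$$
A=\alpha\langle\sigma'^2\rangle+s,\qquad \mu=\alpha\langle y\sigma'\rangle+s,\qquad E=\alpha\langle\sigma\rangle+\tfrac12s,\qquad sD=0 .
\tag{18}
$$

The identity $\Sigma=\max F$ and part (c) are proved in Appendix A. The remaining statements are proved below.

#### 3.2.1 The entropy and the determinant

For $c,m>0$, the expression minimized in (16) is strictly convex in $(a,D)$. There are three cases.

- If $b\le1$, then $V=-\infty$. To see this, take $a=-Dm/c$ and let $D\to\infty$.
- If $1<b<2$, some density $e^{-ah-Dh^2/2}/z$ on $h\ge0$ has mean $m/c$ and second moment $A/c$ [6, Theorem 1.1]. Its parameters are the minimizer. They have $D>0$, so $V<V_0$.
- If $b\ge2$, then at $(a,D)=(c/m,0)$ the $a$-derivative vanishes and the $D$-derivative is $\frac12A(1-2/b)\ge0$. This boundary point is the minimizer, and $V=V_0$.

In addition, $V(0,0)=0$, and $V=-\infty$ if exactly one of $c,m$ vanishes. For $b>1$ the minimizer is unique, so the Legendre transform $V$ is differentiable, with $\partial_mV=a$ and $\partial_cV=\log z$.

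The resolvent $q$ of $\rho_c$ at $\mu>0$ solves (3), which here takes the form

$$
\mu=\frac1q+\frac c{1-q}=1+c+\frac1w+cw,\qquad w=\frac q{1-q}.
\tag{19}
$$

The two roots $w$ have product $1/c$. So the admissibility condition $c|w|^2\le1$ identifies the resolvent up to complex conjugation. In terms of this root,

$$
L=Q\mu-1-\log|q|+c\log|1-q|,\qquad \partial_\mu L=Q,\qquad \partial_cL=\log|1-q| .
\tag{20}
$$

Indeed, (19) makes $q\mu-1-\log q+c\log(1-q)$ stationary in $q$. In the upper half-plane this function therefore has $\mu$-derivative $q$, and it behaves as $\log\mu+o(1)$ at infinity. Taking real parts and boundary values gives (20). In particular, $L$ is continuously differentiable for $c,\mu>0$.

It follows that for $0<c<\alpha$ and $b>1$,

$$
\partial_cF=\log\frac{(\alpha-c)\,\varphi(k)\,|1-q|\,z}{c\,\Phi(k)},\qquad \partial_mF=a-k(1-Q).
\tag{21}
$$

The same formulas hold for $F_0$ at all $m>0$, with $a=1/z=c/m$.

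#### 3.2.2 Concavity

We show that $F_0$ is strictly concave. Outside the *band* $(\mu-1-c)^2\le4c$, the root $q$ is real and $cw^2<1$. Differentiating (19) and (20), the second differential of $L$ is

$$
\frac{q^2}{cw^2-1}\Big(d\mu-\frac{dc}{1-q}\Big)^2\le0 .
$$

The other terms of $F_0$ together have a negative definite Hessian.

Inside the band, $|q|^2=1/\mu$ and $|1-q|^2=c/\mu$. Then $2L=\mu-1-c+c\log c+(1-c)\log\mu$, and up to affine terms

$$
F_0=\tfrac12(1-c)\log\mu+c\log m-\tfrac32c\log c-(\alpha-c)\log(\alpha-c).
$$

With $x=km/\mu\in(0,1)$, we have

$$
-\partial_c^2F_0>\frac3{2c},\qquad -m^2\partial_m^2F_0\ge c\Big(1-\frac{x^2}2\Big),\qquad m\,\partial_c\partial_mF_0=1-\frac x2 .
$$

The determinant of the Hessian is thus at least $(\frac12+x-x^2)/m^2>0$, and the Hessian is again negative definite.

The edge of the band is a parabola, which any line meets at most twice. Since $F_0$ is continuously differentiable, it is strictly concave. Its maximizer is therefore unique, and any critical point is that maximizer.

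#### 3.2.3 The phase boundary at fixed energy

**Theorem 3.** *Let $\alpha,k>0$, and fix only the energy $E=A/2>0$. Put $p=\varphi(k)/(k\Phi(k))$ and $c_0=\alpha p/(1+p)$. If $A\ge1+\sqrt{c_0}$, then*

$$
b_*=\frac{k^2(A-1)^2}{c_0A},\qquad \Sigma_0=\frac{1-A+\log A}2+\alpha\log\Big(\Phi(k)+\frac{\varphi(k)}k\Big).
$$

*If $A<1+\sqrt{c_0}$, there are unique $c\in(0,\alpha)$ and $t\in(0,1)$ such that, with $\mu=1+c+2t\sqrt c$,*

$$
\frac c{\alpha-c}=\frac{p\sqrt\mu}{\sqrt c+t},\qquad A=\frac{\mu t}{\sqrt c+t}.
\tag{22}
$$

*In this case*

$$
b_*=\frac{k^2t(\sqrt c+t)}\mu,\qquad
\Sigma_0=\frac12\log\Big(1+\frac{\sqrt c}t\Big)-\frac12+\frac{(1-c)t}{2(\sqrt c+t)}+\alpha\log\frac{\alpha\Phi(k)}{\alpha-c}.
$$

*Proof.* By concavity it suffices to find a critical point of $F_0$. By (21), the equations are

$$
\mu=A+\frac c{1-Q},\qquad \frac c{\alpha-c}=\frac{p\,|1-q|}{1-Q}.
$$

At a solution, $b=k^2A(1-Q)^2/c$, and (17) and (20) give

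$$
F_0=\big(Q-\tfrac12\big)A-\tfrac12-\tfrac12\log(A|q|^2)+\alpha\log\frac{\alpha\Phi(k)}{\alpha-c}.
$$

For $A\ge1+\sqrt{c_0}$, the choice $q=1/A$ and $c=c_0$ solves these equations and (19), and has $cw^2\le1$. This is the first case.

For the second, take $w=(t+i\sqrt{1-t^2})/\sqrt c$. Then $\mu=1+c+2t\sqrt c$ and $1-Q=\sqrt c(\sqrt c+t)/\mu$, and the equations become (22). Because $\mu=(\sqrt c+t)^2+1-t^2$, the right side of the first equation in (22) is at least $p$ and is nonincreasing in $c$. That equation therefore has a unique solution $c(t)\in[c_0,\alpha)$, which is continuous in $t$.

The resulting $A$ tends to $0$ as $t\to0$ and to $1+\sqrt{c_0}$ as $t\to1$, so every intermediate value occurs. Uniqueness follows from strict concavity, and substitution gives the stated formulas. ∎

In the second case $b_*\le k^2A$, while in the first $b_*\to\infty$ as $A\to\infty$. Both phases therefore occur at every load and every negative margin, although the complexity in the condensed phase need not be positive.

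#### 3.2.4 Comparison with the action

We now prove parts (a), (b) and (d) of Theorem 2.

The function $F$ is upper semicontinuous and equals $-\infty$ for $m>\sqrt{\alpha A}$, so it attains its maximum. A maximizer has $c<\alpha$, because $\partial_cF\to-\infty$ as $c\to\alpha$. It is not the origin either. Along the segment from the origin to the maximizer found in Theorem 3, $F_0$ increases strictly, and $F=F_0$ near the origin. Every maximizer of $F$ is thus a critical point with $0<c<\alpha$ and $b>1$.

Given such a critical point, take $q$ from (19) and $(a,D)$ from (16). Set $\Theta=Q^2-1/A$, and define $\omega$ and $\beta$ by (6). Then

$$
Z=\Phi(k)+|1-q|\,\varphi(k)\,z(a,D).
$$

By (21), the equation $\partial_cF=0$ says that $c=\alpha\nu(y>k)$. Also $\partial_mF=k\omega$, so $\omega=0$ when $\mu$ is free. The description of the minimizer in Section 3.2.1 gives $\alpha\langle\sigma'\rangle=m$ and shows that (18) holds with

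$$
s=A\,(1-2/b)_+ .
$$

Inserting (20) and (6) into (17) gives

$$
F=-\tfrac12\log(A|q|^2)+\alpha\log Z+\tfrac12\beta A+\omega(A+km)=\mathcal S+\beta E+\omega\mu .
\tag{23}
$$

Conversely, given a solution of (3), (4) and (18), put $c=\alpha\nu(y>k)$ and $m=\alpha\langle\sigma'\rangle$. By (4), $q$ is the resolvent of $\rho_c$ or its conjugate. By (18), $(a,D)$ satisfies the optimality conditions of the convex problem (16). Hence $s=A(1-2/b)_+$ and (23) holds. This proves (d).

The admissible saddle points of (1) are the solutions with $s=0$, so they all have $b\le2$. If $b_*>2$, then $F\le F_0$ with equality at the unique maximizer of $F_0$. Thus $\Sigma=\Sigma_0$, and every point with $b\le2$ has a smaller value. This proves (b).

A maximizer of $F$ with $b>2$ is a critical point of $F_0$, and so forces $b_*>2$. If $b_*\le2$, the maximizers of $F$ therefore have $s=0$. If $b_*<2$, then $F<F_0$ at the maximizer of $F_0$ and $F\le F_0<\Sigma_0$ elsewhere, so $\Sigma<\Sigma_0$. This proves (a). ∎

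#### 3.2.5 Positive complexity and analytic continuation

Take any $k>2\sqrt2$, with $\alpha=1+\sqrt3/(2p)$ and $E=\frac12$. Then $c=1$ and $t=\frac12$ solve (22), and $b_*=k^2/4>2$. Theorems 2 and 3 give

$$
\Sigma=\frac{\log3-1}2+\alpha\log\Big(\Phi(k)+\frac{2\varphi(k)}{\sqrt3\,k}\Big).
$$

Both terms are positive, the second because $1-\Phi(k)<\varphi(k)/k$. No admissible saddle point has this value. It is attained by stationary points at which one pattern carries the fraction $1-8/k^2$ of the energy, and this fraction tends to one as $k\to\infty$. For margin $\kappa=-3$, the numbers are $\alpha\simeq586$ and $\Sigma\simeq0.26$.

Keep these values of $k$ and $\alpha$, and vary $A$ over $(0,1+\sqrt{c_0})$. The maximizer of $F_0$ stays inside the band, where $F_0$ is analytic with nondegenerate Hessian. By the implicit function theorem, $\Sigma_0$ is real analytic on this interval. The interval contains condensed energies, where $\Sigma=\Sigma_0$. It also contains small energies with $b_*<2$, where $\Sigma<\Sigma_0$.

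Let $f$ be real analytic on a subinterval and agree with $\Sigma$ at some energy with $b_*<2$. Then $f-\Sigma_0$ is not identically zero, so its zeros are isolated. Thus **an analytic continuation of the uncondensed complexity along this interval can be correct only at isolated energies of the condensed phase.**

## 4 Conclusions

We have shown that admissible saddle points of the minimally supersymmetry-breaking action do not determine the complexity of every perceptron. Smoothness, convexity and bounded curvature of the activation are not enough to ensure that they do. Nor is it enough that the admissible saddle point of the unbiased action be unique and supersymmetric, since typical samples can then still have exponentially many optima. For the rectified quadratic activation at negative margin and positive energy, the method gives the annealed complexity exactly when $b_*\le2$. Adding the condensate $s$ makes it exact in the remaining regime.

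These results concern the stationarity equations. They do not contradict formulas stated as a supremum over measures [2] or as a minimax [4], whose extrema need not be stationary points. Theorem 1 uses a constructed activation at small load. It makes no claim about inadmissible solutions or about the biased action.

Theorems 2 and 3 concern the annealed count. Whether the stationary points that dominate a typical sample also condense is left open. Answering this with replicas would presumably require a replica matrix for the condensate, alongside those proposed in Ref. [1].

## Appendix A. The Kac–Rice calculation

We prove that $\Sigma=\max F$, together with Theorem 2(c).

**An exact formula.** Fix a set $S$ of $K\ge1$ violated patterns, and let $\Xi_S$ be the corresponding rows of $\Xi$. Let $\Pi_{\boldsymbol x}$ project onto the tangent space at $\boldsymbol x$. Stationary points with violated set $S$ are the zeros of the smooth nondegenerate Gaussian field

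$$
(\boldsymbol x,\boldsymbol h)\mapsto\big(\Xi_S\boldsymbol x-k\boldsymbol1-\boldsymbol h,\ \Pi_{\boldsymbol x}\Xi_S^T\boldsymbol h\big),\qquad \boldsymbol h\in(0,\infty)^K,
$$

at which the other patterns have $y_i\le k$. Those patterns are independent of the field and contribute a factor $\Phi(k)^{M-K}$.

By the Kac–Rice formula [14, Chapter 6], the mean number of zeros is the integral of the field's density at zero times its conditional mean absolute Jacobian. Write $m=\sum_ih_i/N$, $A=\|\boldsymbol h\|^2/N$ and $\mu=A+km$. The density at zero is $(2\pi A)^{-(N-1)/2}\prod_i\varphi(k+h_i)$.

By a Schur complement, the absolute Jacobian is $|\det(W-\mu)|$, where $W$ is $\Xi_S^T\Xi_S$ compressed to the tangent space. The condition $\Pi_{\boldsymbol x}\Xi_S^T\boldsymbol h=0$ removes one degree of freedom. So $W$ is distributed as $X^TX$, where $X$ is $(K-1)\times(N-1)$ with independent Gaussian entries of variance $1/N$. The sphere has volume $(2\pi e)^{N/2}e^{o(N)}$, and therefore

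$$
\overline{\mathcal N}=e^{N/2+o(N)}\sum_K\binom MK\Phi(k)^{M-K}\varphi(k)^K\int d\boldsymbol h\;\frac{e^{-N(km+A/2)}}{A^{(N-1)/2}}\;\overline{|\det(W-\mu)|}.
\tag{24}
$$

The integral is restricted to the prescribed windows. Its integrand depends only on $\sum_ih_i$ and $\sum_ih_i^2$. Given these two sums, the violations are thus uniform on the intersection of a simplex and a sphere, which is the measure studied in Ref. [6].

**The upper bound.** We use the standard regularization of random determinants; see Ref. [15]. For $\epsilon>0$, the quantity $\log|\det(W-\mu+i\epsilon)|$ is a sum of Lipschitz functions of the singular values of $X$. It is therefore $C_\epsilon\sqrt N$-Lipschitz in $X$ for bounded $\mu$. Gaussian concentration gives

$$
\overline{|\det(W-\mu)|}\le C'_\epsilon\,e^{NU_\epsilon(\mu)},\qquad U_\epsilon(\mu)=\frac1N\,\overline{\log|\det(W-\mu+i\epsilon)|}.
$$

When $K/N\to c$, the Marchenko–Pastur theorem gives $U_\epsilon(\mu)\to\int\log|\lambda-\mu+i\epsilon|\,d\rho_c$, locally uniformly in $\mu$. This limit decreases to $L(c,\mu)$ as $\epsilon\to0$.

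Next restrict $(K/N,m,A)$ to a small neighborhood of a given point. For each $(a,D)$, integrating $e^{-a\sum h_i-D\|\boldsymbol h\|^2/2}$ bounds the volume of the corresponding set of $\boldsymbol h$ by

$$
\exp N\big[am+\tfrac12DA+c\log z(a,D)+\text{error}\big],
$$

where the error vanishes as the neighborhood shrinks. The local exponential rate of (24) is therefore at most $F$. Since $m^2\le cA$, the triples $(c,m,A)$ range over a compact set, on which $F$ is upper semicontinuous. A finite cover gives $\Sigma\le\max F$ as the windows shrink.

**The lower bound.** Take a maximizer $(c,m)$ of $F$. By Section 3.2.4, it has $0<c<\alpha$ and $b>1$. Let $K=\lfloor cN\rfloor$.

If $b\le2$, draw the $h_i$ independently from the minimizing density in (16). If $b>2$, draw $h_1$ uniformly from $[\sqrt{sN},\sqrt{sN}+1]$ with $s=A(1-2/b)$, and draw the others as independent exponentials of mean $m/c$.

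Let $T$ be the part of the support where $\sum_ih_i/N$ and $\|\boldsymbol h\|^2/N$ lie within $N^{-1/3}$ of $m$ and $A$. In both cases $T$ has probability tending to one, and the sampling density on $T$ is $e^{-NV+o(N)}$. Hence $T$ has volume $e^{NV+o(N)}$.

We handle the singularity of the logarithm by averaging over dilations. For small $\tau>0$ and large $N$, all the sets $\theta T$ with $1\le\theta\le1+\tau$ lie in the windows. Restrict (24) to $\theta T$, average over $\theta$, and apply Jensen's inequality in $\theta$, $\boldsymbol h$ and $W$. Up to an error $O(\tau)+o(1)$, this bounds $N^{-1}\log\overline{\mathcal N}$ below by (17), with $L$ replaced by the average of $U_0(\mu(\theta\boldsymbol h))$.

Since $\int\frac12\log(1+\epsilon^2/x^2)\,dx=\pi\epsilon$, the nonnegative function $U_\epsilon-U_0$ has integral at most $\pi\epsilon$. For $\boldsymbol h\in T$ we have $d\mu(\theta\boldsymbol h)/d\theta\ge A$. Replacing $U_0$ by $U_\epsilon$ in the average thus changes it by at most $\pi\epsilon/(A\tau)$. Let $N\to\infty$, then $\epsilon\to0$, then $\tau\to0$. By continuity of $L$, we obtain $\Sigma\ge\max F$.

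**The condensate.** Suppose $b_*>2$, and let $(c,m)$ be the unique maximizer of $F$. Dilation preserves the fraction of the energy carried by $h_1$. The lower bound therefore counts only points where this fraction is $1-2/b_*+o(1)$, which proves the first claim in Theorem 2(c).

For the second claim, the upper bound shows that the complement of any neighborhood of $(c,m)$ has rate strictly below $\Sigma$. Near $(c,m)$, the extra condition reads

$$
\frac1N\sum_ih_i^2\,1_{h_i\le B}\ge\frac{2m^2}c+\delta A,
$$

up to an error that vanishes with the window. In the volume bound we may then replace $V$, for any $\tau>0$, by

$$
c-\tau\Big(\frac{2m^2}c+\delta A\Big)+c\log\int_0^\infty\exp\Big(-\frac{ch}m+\tau h^2\,1_{h\le B}\Big)dh .
$$

At $\tau=0$ this equals $V_0=V$, and its derivative there is at most $-\delta A$. A small positive $\tau$ therefore lowers the rate strictly. ∎
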